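# A spectral characterization of estimation from non-randomly distributed data in regular models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Non-randomly distributed data; Minimax rate; Pilot sample; Differential privacy

**Abstract.** An i.i.d. sample of size $N$ is stored on $K$ workers by an arbitrary, data-dependent rule. The workers may send $B\le N$ bits in any number of rounds. We consider any known finite (or discretized) model whose densities are bounded above and below, and whose density differences have comparable $L^\infty$ and $L^2$ norms. For every such model, the minimax error is governed by
$$N(\lambda_1+\dots+\lambda_B)+B(\lambda_1+\lambda_2+\cdots),$$
where the $\lambda_i$ are the covariance eigenvalues of the density under a prior. The upper bound is attained by a differentially private estimator that uses one synthetic pilot sample followed by sample averages. Suppose that $K$, the regularity constant, the log-size of the model and the inverse privacy parameter are $N^{o(1)}$. If $K\to\infty$, this estimator matches every protocol, up to a factor 2 in the error and a factor $N^{o(1)}$ in records and bits. For any $K\ge3$ the same holds with the factor $B^2N^{o(1)}$.

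## 1. Introduction

Most distributed estimators, including the one-step and surrogate likelihood methods (Huang and Huo, 2019; Jordan et al., 2019), assume that each worker holds a random share of the data. This fails when records are stored by region, education level or outcome. Wang et al. (2021) and Pan et al. (2022) therefore collect a pilot sample of raw records and refine the pilot estimate with averaged derivatives. Liu et al. (2026) replace the raw pilot by a bootstrap sample from known local parametric models. They leave open the case of unknown local densities and the question of formal privacy.

All these methods use the same two ingredients, a pilot sample and averages. It is natural to ask whether anything else could do better. A worker holding a third of the data can run any nonlinear procedure on it, and the workers can interact. More basically, one would like to read off from a given model how accurately it can be estimated under non-random storage.

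Existing theory does not answer these questions. Communication lower bounds for randomly distributed data (Duchi et al., 2014; Braverman et al., 2016; Barnes et al., 2020) say little when $K$ is small, since one worker is then almost as accurate as the pooled sample. Work on arbitrary partitions treats distribution-free learning or worst-case optimization (Balcan et al., 2012; Arjevani and Shamir, 2015; Kane et al., 2019).

The closest results are of two kinds. When each worker holds *one* record, short-message protocols are equivalent to statistical query algorithms (Ben-David and Dichterman, 1998; Steinhardt et al., 2016), whose complexity was characterized by Feldman (2017). For worst-case inputs, Li et al. (2014) and Hosseini et al. (2019) reduce general algorithms to linear sketches, but they need very long update sequences or a number of players that grows with the input dimension. Neither kind covers a few workers who share a large sample.

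This paper answers both questions for all models satisfying two regularity assumptions. We define a spectral version of Le Cam's modulus and bound the minimax error by it on both sides. The upper bound comes from a pilot-and-averages estimator that needs no local model, transfers no raw record and is differentially private. The lower bounds hold for all interactive protocols. When the size parameters of the problem are $N^{o(1)}$, the bounds match up to $N^{o(1)}$ factors in records and bits in two regimes: $K\to\infty$ with any $B\le N$, and $K\ge3$ with $B=N^{o(1)}$. To our knowledge, this is the first model-by-model characterization for non-randomly distributed data.

Section 2 gives the setup and the estimator. Section 3 states the results, and Section 4 applies them to sparse logistic regression. Section 5 concludes. The proofs are in the Appendices.

## 2. The proposed estimation

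### 2.1. Problem setup

Let $\mathcal P$ be a known set of $M\ge2$ densities with respect to a probability measure $\nu$. The records $Z_1,\dots,Z_N$, $N\ge3$, are i.i.d. from some $p^*\in\mathcal P$. The target $\theta(p^*)$ lies in a metric space $(\Theta,\mathrm{dist})$. In a regression problem the pooled covariate law is part of $\mathcal P$. An infinite model can be replaced by an $N^{-2}$-net in total variation, which changes all probabilities by at most $1/N$.

An *allocation* is any randomized rule that looks at the whole sample and partitions $\{1,\dots,N\}$ into $\mathcal S_1,\dots,\mathcal S_K$. It may depend on $p^*$ and is unknown to the workers. Worker $k$ sees $\{Z_i:i\in\mathcal S_k\}$.

In a *protocol*, the workers write at most $B$ bits in total on a public board $\Pi$. They may use any number of rounds, and public and private coins independent of the stored data. The Master computes $\hat\theta$ from the board and the public coins. Let $\mathcal E_K(N,B)$ be the infimum of those $\varepsilon$ for which some protocol satisfies
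$$\mathbb P\{\mathrm{dist}(\hat\theta,\theta(p^*))\le\varepsilon\}\ge0.9\quad\text{for every }p^*\in\mathcal P\text{ and every allocation.}$$
Throughout, $1\le B\le N$.

A protocol is *$(\alpha,N^{-2})$-differentially private* if $\mathbb P(E)\le e^\alpha\mathbb P'(E)+N^{-2}$ for all events $E$ concerning the board and the public coins. Here $\mathbb P$ and $\mathbb P'$ refer to stored data sets that differ in one record of one worker.

### 2.2. The spectral modulus

For a prior $\pi$ on $\mathcal P$, let $\lambda_1(\pi)\ge\lambda_2(\pi)\ge\cdots$ be the eigenvalues of the covariance operator of $p\sim\pi$ in $L^2(\nu)$. Define
$$J_{N,B}(\pi)=N\sum_{i\le B}\lambda_i(\pi)+B\sum_{i\ge1}\lambda_i(\pi).\tag{1}$$
The first term measures what the best $B$ averages over all $N$ records reveal about $p$. The second measures what a pilot sample of $B$ records reveals.

Let $r(\pi)$ be the infimum of the radii of closed balls in $\Theta$ that contain $\theta(p)$ with $\pi$-probability greater than $2/3$. The *spectral modulus* is
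$$\omega_{N,B}(\gamma)=\sup\{r(\pi):J_{N,B}(\pi)\le\gamma\}.\tag{2}$$
For $B=N$, the functional (1) is within a factor 2 of $N\sum_i\lambda_i$. Then (2) is a version of the classical modulus for pooled data (Donoho and Liu, 1991).

### 2.3. The PPAE algorithm

The Private Pilot-and-Averages Estimator (PPAE) has tuning parameters $b,\Delta,\delta,\sigma,\varepsilon_0$, which are fixed in Section 3.

In the initial round each worker fits its own data. Let $\mathcal F=\{\operatorname{sign}(p-p'):p,p'\in\mathcal P\}$, as in Yatracos (1985), and let $q=2+2\log M$. Define vectors in $\mathbb R^{\mathcal F}$ by
$$(Au)_f=\int fu\,d\nu,\qquad (v_k)_f=\frac1N\sum_{i\in\mathcal S_k}f(Z_i).$$
Worker $k$ computes
$$u_k=\arg\min_{0\le u\le\Lambda}\ \|u\|_2^2+b\,\|Au-v_k\|_q^2,\tag{3}$$
where $\Lambda$ bounds the densities in $\mathcal P$. It uses $u_k$ to weight a public synthetic sample. This step takes the place of the parametric bootstrap of Liu et al. (2026).

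The later rounds eliminate candidates by means of averages. Call an ordered pair $(p,p')$ *far* if $\mathrm{dist}(\theta(p),\theta(p'))>2\varepsilon_0$. Put $D=2\Delta\sqrt b/\delta$.

**Algorithm 1** (The PPAE algorithm)

*Round 0: Synthetic pilot sample.*

1. Public coins give $\tilde Z_1,\dots,\tilde Z_b$, i.i.d. from $\nu$.
2. **Worker** $k$ sends $y_{ki}=u_k(\tilde Z_i)+\mathcal N(0,1)$ for $i\le b$.
3. **The Master** forms $\hat v_f=b^{-1}\sum_{k,i}y_{ki}f(\tilde Z_i)$, chooses $\hat p_0\in\mathcal P$ minimizing $\|\hat v-Ap\|_\infty$, and sets $V_1=\{p\in\mathcal P:\|p-\hat p_0\|_\infty\le\Delta/2\}$.

*Rounds $t=1,2,\dots$, while $V_t$ contains a far pair: Averages.*

1. Let $\pi_t$ be the law of the first member of a uniformly chosen far pair in $V_t$. By a fixed rule, **the Master** chooses a vector $\phi$ of at most $b$ orthonormal functions such that
$$(\pi_t\otimes\pi_t)\Big\{\Big|\int\phi\,(p-p')\,d\nu\Big|\ge\delta\Big\}\ge\frac1{128}.\tag{4}$$
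Put $\bar\phi=\phi\,1\{|\phi|\le D\}$ and $m(p)=\int\bar\phi\,p\,d\nu$.
2. **Worker** $k$ sends $N^{-1}\sum_{i\in\mathcal S_k}\bar\phi(Z_i)+\mathcal N(0,\sigma^2I)$. Let $\hat m$ be the sum of these messages.
3. **The Master** chooses $\hat p_t\in V_t$ minimizing $\max_e|\langle e,\hat m-m(p)\rangle|$, where $e$ ranges over the unit vectors along $m(p')-m(p'')$ for $p',p''\in V_t$. It sets $V_{t+1}=\{p\in V_t:|m(p)-m(\hat p_t)|<\delta/4\}$.

*Output* $\theta(p)$ for any surviving $p$.

Every transmitted number is rounded to a multiple of $1/N$ and clipped to $[-10NH,10NH]$, with $H$ defined below.

## 3. Theoretical results

Norms of functions are taken with respect to $\nu$, and $|\cdot|$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For some $\Lambda\ge1$ we assume the following.

**Assumption 1.** $\Lambda^{-1}\le p\le\Lambda$ for all $p\in\mathcal P$.

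**Assumption 2.** $\|p-p'\|_\infty\le\Lambda\|p-p'\|_2$ for all $p,p'\in\mathcal P$.

Assumption 1 bounds the likelihood ratios. Assumption 2 says that two members of the model do not differ mainly on a rare event. Neither restricts the local distributions. For a privacy parameter $\alpha\in(0,1]$, put
$$H=\max\{2,\ K,\ \Lambda,\ \log M,\ \log N,\ 1/\alpha\}.$$
In the lower bounds one may take $\alpha=1$.

Let $c_1,\dots,c_5$ be absolute constants, each large enough in terms of the preceding ones. The tuning parameters are
$$\Delta=\frac{H^{c_1}}{\sqrt b},\quad\sigma=\frac{H^{c_2}D}{N},\quad\delta=\frac{H^{c_3}}{\sqrt N},\quad b=\Big\lfloor\frac B{H^{c_4}}\Big\rfloor,\quad T_1=H^{c_5},\quad\varepsilon_0=\omega_{N,B}(T_1).$$

**Theorem 1.** *Under Assumptions 1–2, let $B\ge T_1$. The PPAE is well defined, uses at most $B$ bits in $O(\log M)$ rounds, and is $(\alpha,N^{-2})$-differentially private. For every $p^*$ and every allocation, its error is at most $2\omega_{N,B}(T_1)$ with probability at least $0.9$. In particular,*
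$$\mathcal E_K(N,B)\le2\,\omega_{N,B}(T_1).$$

The next two theorems bound all protocols, private or not, by the same modulus.

**Theorem 2.** *Under Assumptions 1–2, if $K\ge6$, then*
$$\mathcal E_K(N,B)\ge\omega_{N,B}(1/T_2),\qquad T_2=H^Ce^{C\sqrt{\log N}}N^{C/K}.$$

**Theorem 3.** *Under Assumptions 1–2, if $K\ge3$, then*
$$\mathcal E_K(N,B)\ge\omega_{N,B}\big(1/(T_3B^2)\big),\qquad T_3=H^Ce^{C\sqrt{\log N}}.$$

Both proofs use only allocations that route each record independently, with probabilities depending on its own value. Combining the three theorems shows that a pilot sample and averages are essentially all that can be used.

**Corollary 1.** *Under Assumptions 1–2, let $H=N^{o(1)}$. Suppose some protocol attains error $\varepsilon$, in the sense of Section 2.1, with $K\ge3$ workers, $N$ records and $B$ bits. Then the PPAE attains error $2\varepsilon$ with $SN$ records and $SB$ bits, for some $S\le B^2N^{o(1)}$. If $K\to\infty$, one can take $S=N^{o(1)}$.*

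Within these factors, access to raw records and other forms of local processing bring no gain, and differential privacy has no cost.

## 4. An example: sparse logistic regression

Let $X$ be uniform on $\{\pm1\}^d$, and let $Y\in\{\pm1\}$ follow a logistic model. Suppose $\theta$ has at most $s$ nonzero entries, $\|\theta\|_1\le1$, and the entries are multiples of $N^{-3}$. The loss is Euclidean. With $\nu$ uniform, $p_\theta=1+y\tanh(\theta^\top x/2)$. Hence $\|p_\theta-p_{\theta'}\|_2\asymp|\theta-\theta'|$, $\Lambda=O(\sqrt s)$ and $\log M=O(s\log(dN))$. Put
$$N_{\rm eff}=N\min\{1,B/d\}+B.$$

The projection of $p_\theta$ on the $d$ orthonormal functions $yx_j$ is $\mathbb E[X\tanh(\theta^\top X/2)]$. This map is strongly monotone in $\theta$. So the covariance operator of any prior, compressed to these $d$ dimensions, has trace at least $c\,\mathbb E|\theta-\mathbb E\theta|^2$. By Chebyshev's inequality, $J_{N,B}(\pi)\ge cN_{\rm eff}\,r(\pi)^2$.

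Conversely, the uniform prior on $\{\pm\beta e_j\}_{j\le d}$ has $d$ eigenvalues equal to $\tanh^2(\beta/2)/d$. It satisfies $J_{N,B}\le\beta^2N_{\rm eff}$ and $r\ge\beta/\sqrt2$. Therefore $\omega_{N,B}(\gamma)\asymp(\gamma/N_{\rm eff})^{1/2}$ for $N^{-4}\le\gamma\le N_{\rm eff}$, and the upper bound holds for all $\gamma$.

Now let $s$, $\log d$ and $K$ be $N^{o(1)}$, with $K\to\infty$ and $B\ge T_1$. Theorems 1 and 2 give
$$\mathcal E_K(N,B)=N^{o(1)}\big(N\min\{1,B/d\}+B\big)^{-1/2}.$$
Under random storage, one worker attains the rate $N^{-1/2+o(1)}$ and reports its estimate in $\log_2M=N^{o(1)}$ bits. Under non-random storage the same rate costs $\min\{d,N\}$ bits, up to $N^{o(1)}$ factors.

## 5. Conclusion

For regular models, the functional (1) determines the cost of non-random storage up to the stated factors, and a private pilot-and-averages estimator attains it.

Several questions remain open. For fixed $K\ge3$ and polynomially large $B$, our bounds do not match, and we do not know whether the factor $B^2$ in Theorem 3 can be removed. The lower bounds do not cover $K=2$. The PPAE searches over the whole model and uses $O(\log M)$ rounds, so we make no claim about optimal computation or round complexity. Models that violate Assumption 2, or whose log-size is polynomial in $N$, need a finer theory.

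## Appendix A. Proof of main results

The first two lemmas serve the upper bound.

**Lemma 1.** *Let $b\le N$.*

*(i) With probability at least $0.99$, $\|\sum_kAu_k-Ap^*\|_\infty\le H^C/\sqrt b$ for all partitions of the sample.*

*(ii) Changing one record changes $u_k$ by at most $H^C\sqrt b/N$ in $L^2$, and by at most $H^Cb/N$ in $L^\infty$.*

**Lemma 2.** *For any prior $\pi$, at least one of the following holds. Either some $\phi$ satisfies (4) with $\pi_t=\pi$, or there is a set $U$ with $\pi(U)\ge3/4$ and $\sum_{i\le b}\lambda_i(\pi(\cdot\mid U))\le C\delta^2$.*

**The game used for the lower bounds.** Fix a prior $\pi$ with $J=J_{N,B}(\pi)$ as small as the theorem in question requires. Suppose, for a contradiction, that a protocol attains error $\varepsilon<r(\pi)$.

Write $\mathrm{tr}=\sum_i\lambda_i(\pi)$. Let $\pi'$ be $\pi$ conditioned on $\|p-\mathbb E_\pi p\|_2^2\le100\,\mathrm{tr}$, an event of probability at least $0.99$. Let $\bar p$ be the mean of $\pi'$, and write $g=p-\bar p$. Then $\lambda_i(\pi')\le2\lambda_i(\pi)$, and every closed $\varepsilon$-ball has $\pi'$-mass at most $0.68$. By Assumption 2,
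$$\|g\|_\infty\le\eta:=20\Lambda\sqrt{\mathrm{tr}},\qquad B\eta^2\le400\Lambda^2J\le1.\tag{5}$$

Fix a smooth function $\chi$ with $\chi(y)=y$ for $|y|\le1/(4\Lambda)$, and with $|\chi|\le1/(2\Lambda)$, $|\chi'|\le1$ and $|\chi''|\le C\Lambda$. For a function $u$, let $q_u$ be the density proportional to $\bar p+\chi(u)$. For an integer $L\ge2$, put
$$\rho=\lceil(NH)^{11/(L-1)}\rceil,\qquad\tau_l=\rho^l,\qquad\kappa=\tau_L.$$
We use $K_0\le K$ of the workers. The others receive no data, and their coins are made public. Note that $K_0\rho/\kappa\le(NH)^{-10}$.

The input of the game consists of columns $x_1,\dots,x_n\in\mathbb Z^{K_0}$, and worker $k$ sees the entries $x_{1k},\dots,x_{nk}$. Public coins give $p_1,\dots,p_n$ i.i.d. from $\pi'$, with $g_j=p_j-\bar p$. They also assign each of the $N$ indices independently to a uniformly chosen worker. Worker $k$ privately draws its records i.i.d. from $q_{U_k}$, where
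$$U_k=\frac{K_0}\kappa\sum_jx_{jk}\,g_j.$$
The workers then run the protocol. We say that the game *hits* column $j$ if $\mathrm{dist}(\hat\theta,\theta(p_j))\le\varepsilon$. The *sum* of a column is the sum of its entries.

**Lemma 3.** *If $x_j=0$, column $j$ is hit with probability at most $0.68$. Suppose instead that column $j$ has sum $\kappa$, all other columns have sum $0$, and $\sum_i|x_i|^2\le\kappa^2/(H^C\eta^2)$ for a large enough $C$. Then column $j$ is hit with probability at least $0.89$.*

**Lemma 4.** *Fix $U_1,\dots,U_{K_0}$ and the public coins. Let $\xi_k(t)$ be the factor by which the probability of a board changes when $U_k$ is replaced by $U_k+tg$. For $|t|\le(NH)^{-10}$,*
$$0\le\xi_k(t)\le2,\qquad\mathbb E(\xi_k(t)-1)^2\le It^2,\qquad I:=H^CJ.$$
*The expectation is over the unperturbed board and an independent $g$ drawn from $\pi'$.*

Lemma 4 says that a tiny shift in a random direction is hard to notice. It cannot simply be iterated, because a worker recognizes the direction once the shift is large. The proofs below therefore hide the growing shift among decoy directions at every scale $\tau_l$. The decoys cancel in the pooled sample.

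### A.1. Proof of Theorem 1

*The algorithm is well defined.* The model is finite, so there is $\varepsilon'>\varepsilon_0$ such that all far pairs are more than $2\varepsilon'$ apart. Every closed $\varepsilon'$-ball then has $\pi_t$-mass at most $1/2$.

Suppose (4) cannot be met, and let $U$ be given by Lemma 2. Every closed $\varepsilon'$-ball has $\pi_t(\cdot\mid U)$-mass at most $2/3$, so this prior has $r\ge\varepsilon'$. It is supported in $V_1$, which has diameter at most $\Delta$. Hence
$$J_{N,B}(\pi_t(\cdot\mid U))\le(B/b)\,CN\delta^2+B\Delta^2\le T_1.$$
This contradicts the definition of $\varepsilon_0$.

*Rounds and bits.* We have $\nu(|\phi|>D)\le b/D^2$. For a unit vector $e$ and $p,p'\in V_1$, the Cauchy–Schwarz inequality gives
$$\Big|\int\langle e,\phi-\bar\phi\rangle(p-p')\,d\nu\Big|\le\Delta\sqrt b/D=\delta/2.$$
So the pairs counted in (4) satisfy $|m(p)-m(p')|\ge\delta/2$, and none of them lies inside $V_{t+1}$. Thus $\pi_t(V_{t+1})^2\le127/128$, and each round removes at least $1/256$ of the far pairs. There are at most $C\log M$ rounds. Each uses at most $Kb$ numbers of $CH$ bits, for a total of at most $B$.

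*Accuracy.* Lemma 1(i), Hoeffding's inequality and Gaussian tail bounds give $\|\hat v-Ap^*\|_\infty\le H^C/\sqrt b$ with probability at least $0.97$. For $p,p'\in\mathcal P$ we have $\|A(p-p')\|_\infty=\|p-p'\|_1$. Assumption 2 and the inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ give $\|p-p'\|_\infty\le\Lambda^2\|p-p'\|_1$. Hence $p^*\in V_1$.

The function $\bar\phi$ and the directions $e$ of round $t$ depend only on $(\hat p_0,\dots,\hat p_{t-1})$. So at most $\exp(C\log^2M)$ functions $\langle e,\bar\phi\rangle$ can ever occur. Each is bounded by $D$ and has second moment at most $\Lambda$. Apart from noise and rounding, $\hat m$ is a pooled sample mean, whatever the allocation.

Apply Bernstein's inequality to all these functions, and Gaussian tail bounds to the noise. With probability at least $0.97$, no number is clipped and, in every round,
$$\max_e|\langle e,\hat m-m(p^*)\rangle|\le H^C\big(N^{-1/2}+D/N+\sigma\big)<\delta/8.$$
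Then $|m(\hat p_t)-m(p^*)|<\delta/4$, so $p^*$ always survives. The final set has no far pair, so the error is at most $2\varepsilon_0$.

*Privacy.* A release with Euclidean sensitivity $s$ and Gaussian noise of standard deviation greater than $s\sqrt{2\log(1.25/\beta)}/a$ is $(a,\beta)$-private for $a<1$, and these parameters add under composition (Dwork and Roth, 2014). It therefore suffices that the noise exceed the sensitivity by a factor $H^C$ in each round. For $t\ge1$ the sensitivity is $2D/N$, so this holds.

For round 0, fix two neighbouring data sets with fits $u_k$ and $u_k'$. By Lemma 1(ii) and Bernstein's inequality,
$$\sum_i(u_k-u_k')(\tilde Z_i)^2\le H^C(b/N)^2\le H^{C-2c_4}$$
outside an event of probability $N^{-2}/2$. We add this probability to the second privacy parameter. ∎

### A.2. Proof of Theorem 2

Take $L=\min\{\lfloor K/2\rfloor-1,\lceil\sqrt{\log N}\rceil\}$ and $K_0=2L+2$. There are *left* workers $0,\dots,L$ and *right* workers $0,\dots,L$, and a column is written (left half; right half). Let $e_0,\dots,e_L$ be the unit vectors. For $1\le l\le L$, put
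$$a_{l,i}=i\tau_{l-1}e_l,\qquad a^+_{l,i}=a_{l,i-1}+\tau_{l-1}e_{l-1},\qquad w_l=\frac1{4L\tau_l^2}.$$

The columns are drawn independently as follows. For $1\le i\le\rho$, a column lies in *cell* $(l,i)$ with probability $w_l/\rho$. Its left half is then $a_{l,i}$ or $a^+_{l,i}$, according to a fair coin. Its right half is $-a_{l,i}$ or $-a_{l,i}^+$, according to a second fair coin. With the remaining probability, which exceeds $1/2$, the column is zero. Every column has sum $0$, and $\mathbb E|x|^2\le1$.

Call the left workers $0,\dots,l$ the *$l$-insiders*. The *$l$-label* of a column is its cell if that cell has level at most $l$. Otherwise it is the list of the $l$-insiders' entries.

Let $P_x$ be the law of the board when column $j$ is set to $x$, given the public coins and the $l$-labels of the other columns. Let $h_l(x,y)^2$ be the mean of $\sum_\Pi(\sqrt{P_x}-\sqrt{P_y})^2$ over a uniform $j$, the coins and the labels. Then $h_l$ is a pseudometric. Define $h'_l$ by exchanging left and right.

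**Lemma 5.** *The following statements and their mirror images hold.*

*(a) Write columns as ($l$-insiders $|$ others). Then*
$$h_l\big((a|o),(a'|o')\big)=h_l\big((a'|o),(a|o')\big),\qquad h_l\big((a|o),(a'|o)\big)\le\sqrt2\,h_l\big((a|o),(a'|o')\big).$$

*(b) If $x$ and $y$ differ only in the entries of $l$-insiders, then $h_{l+1}(x,y)$ and $h'_{l+1}(x,y)$ are at most $h_l(x,y)$.*

*(c) Put $z_i=(a_{l,i};-a_{l,i})$ and $z_i^+=(a^+_{l,i};-a^+_{l,i})$. Then $\sum_{i=1}^\rho h_l(z_i^+,z_i)$ and $\sum_{i=1}^\rho h_{l-1}(z_{i-1},0)$ are at most $E_l:=\rho\sqrt{8B/(nw_l)}$.*

Let $\beta_l$ be the larger of $h_l(0,(\tau_le_l;0))$ and $h'_l(0,(0;-\tau_le_l))$. Convexity and Lemma 4 give $\beta_0\le K_0\sqrt I/\kappa$. For $l\ge1$, part (a) gives
$$h_l(0,(\tau_le_l;0))\le\sqrt2\,h_l(z_0,z_\rho)\le\sqrt2\sum_{i=1}^\rho\big[h_l(z_{i-1},z_i^+)+h_l(z_i^+,z_i)\big].$$
Write $z=z_{i-1}$ and $v=\tau_{l-1}e_{l-1}$, so that $z_i^+=z+(v;-v)$. By (a), the triangle inequality and (b),
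$$h_l(z,z_i^+)=h_l\big(z+(v;0),\,z+(0;-v)\big)\le h_{l-1}\big(z,z+(v;0)\big)+h'_{l-1}\big(z,z+(0;-v)\big).$$
The $(l-1)$-insiders hold zeros in $z$. So (a) gives $h_{l-1}(0,z+(v;0))=h_{l-1}((v;0),z)$, and therefore
$$h_{l-1}\big(z,z+(v;0)\big)\le\beta_{l-1}+2h_{l-1}(z,0).$$
The mirror image holds as well. Summing over $i$ and using (c), we obtain $\beta_l\le\sqrt2(2\rho\beta_{l-1}+5E_l)$. Hence
$$\beta_L\le3^L\big(K_0\sqrt I+C\rho\kappa\sqrt{LB/n}\big).$$

Take $n=\lceil C_0^L\rho^2\kappa^2B\rceil$ with $C_0$ a large absolute constant. Since $J\le1/T_2$, we get $\beta_L\le0.1$.

With probability at least $0.99$, the random columns have total squared norm at most $100n$. Also $\rho^2\le4(NH)^{44/L}$, so (5) and $J\le1/T_2$ give $100n+\kappa^2\le\kappa^2/(H^C\eta^2)$. By Lemma 3, column $j$ is hit with probability at least $0.88$ when it equals $(\kappa e_L;0)$, and at most $0.68$ when it is zero. The mean total variation distance is at most $h_L$, so $\beta_L\ge0.2$. This is a contradiction. ∎

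### A.3. Proof of Theorem 3

Take $K_0=3$ and $L=\lceil\sqrt{\log N}\rceil$. For $0\le l\le L$, let $(k_l,k_l')$ be $(1,2)$ if $l$ is even and $(2,1)$ if $l$ is odd. For $1\le i\le\rho$ and $a,a'\in\{0,1\}$, let $x_{l,i}^{aa'}$ be the column in which

- worker $k_l$ holds $a\tau_l$,
- worker $k'_l$ holds $(i-1+a')\tau_l$,
- worker 3 holds $-i\tau_l$.

Its sum is $(a+a'-1)\tau_l$. Now put $w_l=1/(3(L+1)\tau_{l+1}^2)$. For $t=(t_0,\dots,t_L)$, and with $[x]$ denoting a point mass, define
$$\mu_t=\Big(1-\sum_lw_l\Big)[0]+\sum_{l,i}\frac{w_l}{2\rho}\Big\{(1-t_l)\big([x^{01}_{l,i}]+[x^{10}_{l,i}]\big)+t_l\big([x^{00}_{l,i}]+[x^{11}_{l,i}]\big)\Big\}.$$
For $t\in[0,1]^{L+1}$ this is a probability measure with $\mathbb E|x|^2\le1$. In a *planted input*, a fixed column $j$ equals a fixed $x^{11}_{L,i}$, and the other columns are i.i.d. from $\mu_{(1/2,0,\dots,0)}$.

**Lemma 6.** *Suppose a randomized three-worker protocol with $B'\ge1$ bits never accepts unless some column has sum $\kappa$. Suppose it accepts a planted input with probability at least $0.3$, for every $j$ and $i$. Then $B'^2\ge c^Ln/(\rho\kappa)^2$.*

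We construct such a protocol with $n=\lceil C_0^LH^4\rho^2\kappa^2B^2\rceil$, where $C_0$ is a large absolute constant.

*Step 1: level-0 noise is harmless.* Set column $j$ to $x^{11}_{L,i}$. Let $G(t_0)$ be the probability of hitting it when the other columns are i.i.d. from $\mu_{(t_0,0,\dots,0)}$. As in Section A.2, Lemma 3 and $J\le1/(T_3B^2)$ give $G(0)\ge0.88$.

The derivative $G'$ is $w_0/(2\rho)$ times a sum of $(n-1)\rho$ terms. Each term is the alternating sum of the hitting probabilities when another column $j'$ is set to the four values $x_{0,i'}^{aa'}$. Condition on all inputs and public coins except $g_{j'}$, and take $x_{j'}=0$ as the reference. The probability of a board is a product of one factor for each worker. With $\zeta=3/\kappa$, Lemma 4 therefore bounds the term by
$$\mathbb E\big[\,|\xi_1(\zeta)-1|\,|\xi_2(i'\zeta)-\xi_2((i'-1)\zeta)|\,\xi_3(-i'\zeta)\big]\le4I\rho\zeta^2.$$
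So $|G'|\le CnI/\kappa^2\le0.01$ and $G(1/2)\ge0.87$. Consequently, with probability at least $0.35$, the conditional hitting probability given the planted input is at least $0.8$.

*Step 2: from hitting to detecting.* Play the game $R=\lceil C\log n\rceil$ times on the same input, with fresh coins. List the columns that are hit at least $3R/4$ times. If at most $BR$ columns are listed, the workers reveal their entries in these columns and accept if one has sum $\kappa$. Otherwise they reject.

Fix the public coins of the original protocol and one of the at most $2^{BR}$ sequences of boards. This fixes the $R$ estimates. For these estimates, the columns are listed independently over the draw of the $p_j$. Each is listed with probability at most $e^{-2(0.07)^2R}\le n^{-2}$. By a union bound, the list is too long with probability at most $(2/n)^{BR}\le0.01$.

A column with hitting probability at least $0.8$ is listed with probability at least $0.99$. So a planted input is accepted with probability at least $0.35\times0.98>0.3$.

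This protocol uses $B'\le CB\log^2n\le CBH^2(L\log C_0)^2$ bits. Lemma 6 requires $B'^2\ge(cC_0)^LH^4B^2$, which is false for large $C_0$. ∎

### A.4. Proof of Corollary 1

Let $\gamma=1/(T_3B^2)$, or $\gamma=1/T_2$ when $K\to\infty$. Theorems 2 and 3 give $\omega_{N,B}(\gamma)\le\varepsilon$. Take $S=\lceil H^C/\gamma\rceil$. Then $\log S=O(H)$, so for large $C$ the value $T_1'$ of $T_1$ at sample size $SN$ satisfies $T_1'\le S\gamma\le SB$.

By (1), $J_{SN,SB}\ge SJ_{N,B}$. Hence $\omega_{SN,SB}(T_1')\le\omega_{N,B}(\gamma)\le\varepsilon$, and Theorem 1 applies. ∎

## Appendix B. Proof of the auxiliary lemmas

We use the following standard facts.

**(F1)** For $q\ge2$ with conjugate exponent $q^*$, the convex function $\Phi=\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth. Hence $\langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle\ge\|\nabla\Phi(y)-\nabla\Phi(y')\|_{q^*}^2/(q-1)$.

**(F2)** (Chevet's inequality.) If $G$ is a standard Gaussian matrix with $b$ rows and $Q\succeq0$, then $\mathbb E\|GQ^{1/2}\|\le\sqrt{b\|Q\|}+\sqrt{\operatorname{tr}Q}$.

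**(F3)** (Tropp, 2015, Theorem 5.1.1.) Independent positive semidefinite $m\times m$ matrices $Y_i$ of norm at most $a$ satisfy $\mathbb E\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+a\log m$.

**(F4)** Let $\mathsf E_R$ be the filled ellipse with foci $\pm1$ whose semi-axes sum to $R\ge1$. A polynomial bounded by $a$ on $\mathsf E_R$ has $m$-th Chebyshev coefficient at most $2aR^{-m}$. The $m$-th Chebyshev polynomial is bounded by $R^m$ on $\mathsf E_R$.

**(F5)** (Markov's inequality.) A real polynomial of degree $m$ that is bounded by $a$ on an interval of length $r$ has derivative at most $2m^2a/r$ there.

### B.1. Proof of Lemma 1

(i) We use the duality argument of the dense model theorem (Reingold et al., 2008; see also Blanc et al., 2022). Let $P_N$ be the pooled empirical measure and $P$ the true law. Since $\mathcal F=-\mathcal F$, the minimax theorem gives, for any partition,
$$\min_{0\le u\le p^*}\|Au-v_k\|_\infty=\max_{f\in\operatorname{conv}\mathcal F}\Big\{\frac1N\sum_{i\in\mathcal S_k}f(Z_i)-Pf_+\Big\}\le\sup_{f\in\operatorname{conv}\mathcal F}(P_N-P)f_+.$$
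By symmetrization and contraction, the right side has mean at most $C\sqrt{\log M/N}$. The same bound holds for the mean of $\|\sum_kv_k-Ap^*\|_\infty$. So with probability $0.99$ both are at most $C\sqrt{\log M/N}$.

Comparing $u_k$ in (3) with the minimizer above gives $\|Au_k-v_k\|_\infty\le\Lambda/\sqrt b+C\sqrt{\log M/N}$. Summing over $k$ proves (i).

(ii) Let $u,u'$ solve (3) for $v,v'$, where $\|v-v'\|_q\le2e/N$. Put $\gamma=\nabla\Phi(Au-v)-\nabla\Phi(Au'-v')$. Adding the two first-order conditions and using (F1),
$$\frac{\|u-u'\|_2^2}b\le-\langle\gamma,A(u-u')\rangle\le-\frac{\|\gamma\|_{q^*}^2}{q-1}+\|\gamma\|_{q^*}\|v-v'\|_q.$$
Thus $\|u-u'\|_2^2\le bq\|v-v'\|_q^2$ and $\|\gamma\|_{q^*}\le q\|v-v'\|_q$.

The first-order condition also says that $u$ is the function $-b\sum_f\nabla\Phi(Au-v)_f\,f$ clipped to $[0,\Lambda]$. Hence $\|u-u'\|_\infty\le b\|\gamma\|_1\le eb\|\gamma\|_{q^*}$. ∎

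### B.2. Proof of Lemma 2

Let $p,p'$ be independent draws from $\pi$. Put $y=p-p'$ and $s=3000\delta$. Consider the game with payoff
$$\mathbb E\big[w(p,p')\langle y,Qy\rangle+(1-w(p,p'))s^2\big].$$
The maximizer chooses an operator $Q$ on the span of $\mathcal P$ with $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le b$. The minimizer chooses $w$ with values in $[0,1]$. The minimax theorem applies.

*Suppose the value is at most $s^2/16$.* Then for some $w$ we have $\mathbb E(1-w)\le1/16$, and the $b$ largest eigenvalues of $\Sigma=\mathbb E[w\,y^{\otimes2}]$ sum to at most $s^2/16$. The set $U=\{p:\mathbb E_{p''}w(p,p'')\ge3/4\}$ has mass at least $3/4$.

For $p,p'\in U$, the weight $\min\{w(p,p''),w(p',p'')\}$ has mean at least $1/2$ over $p''\sim\pi$. Multiply the inequality
$$(p-p')^{\otimes2}\preceq2(p-p'')^{\otimes2}+2(p'-p'')^{\otimes2}$$
by this weight. Averaging over $p''\sim\pi$ and $p,p'\sim\pi(\cdot\mid U)$ shows that the covariance of $\pi(\cdot\mid U)$ is at most $\frac{16}3\Sigma$. This is the second alternative.

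*Suppose the value exceeds $s^2/16$.* Then some $Q$ has $\mathbb E\min\{\langle y,Qy\rangle,s^2\}>s^2/16$. So $\langle y,Qy\rangle\ge s^2/32$ with probability at least $1/32$.

Let $\Gamma=b^{-1/2}GQ^{1/2}$, with $G$ as in (F2). For each $y$, $|\Gamma y|^2\ge\langle y,Qy\rangle/4$ with probability at least $1/2$. By (F2), $\|\Gamma\|>256$ with probability at most $1/128$. Hence some $\Gamma$ of norm at most $256$ satisfies $|\Gamma y|^2\ge s^2/128$ on a set of pairs of mass at least $1/128$. An orthonormal basis of its row space satisfies (4). ∎

### B.3. Proof of Lemma 3

If $x_j=0$, then $\hat\theta$ is independent of $p_j$, which gives the first claim.

For the second claim, fix $z$. The variable $U_k(z)$ is a sum of independent, centred, bounded terms. It is sub-Gaussian with variance proxy $K_0^2\eta^2\sum_i|x_i|^2/\kappa^2\le H^{2-C}$. For large $C$, it follows that $W=\sum_k\|\chi(U_k)-U_k\|_1$ has mean at most $0.01/N$.

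We have $\int U_k\,d\nu=0$ and $K_0^{-1}\sum_k(\bar p+U_k)=p_j$. So the mixture $K_0^{-1}\sum_kq_{U_k}$ is within total variation distance $W$ of $p_j$.

Given $p_1,\dots,p_n$, the pooled records are i.i.d. from this mixture, and the conditional law of a record's worker given its value defines an allocation. Under this allocation and an i.i.d. sample from $p_j$, the protocol succeeds with probability at least $0.9$. Thus the hitting probability is at least $0.9-N\mathbb EW\ge0.89$. ∎

### B.4. Proof of Lemma 4

This is a Fisher information bound in the spirit of Barnes et al. (2020). We prove it with the ghost sample device of Steinke and Zakynthinou (2020).

Let $w=\chi'(U_k)/(\bar p+\chi(U_k))$, so that $|w|\le2\Lambda$. The function $t\mapsto\log q_{U_k+tg}(z)$ has first derivative bounded by $4\Lambda\eta$ and second derivative bounded by $C\Lambda^2\eta^2$. So the likelihood ratio of worker $k$'s records is at most 2, and it equals
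$$1+tX(g)+O(t^2N^2\Lambda^2\eta^2),\qquad X(g)=\sum_{i\in\mathcal S_k}\big\{(wg)(Z_i)-\mathbb E(wg)(Z_i)\big\}.$$
The factor $\xi_k(t)$ is its conditional expectation given $\Pi$. The squared remainder is at most $Ct^2\eta^2$. Viewing $X$ as a vector in $L^2(\pi')$, it remains by (5) to show that $\mathbb E|\mathbb E[X\mid\Pi]|^2\le H^CJ$.

The vector $\psi(z)=((wg)(z))_g$ has norm at most $2\Lambda\eta$. Its second-moment operator is at most $C\Lambda^3$ times the Gram operator of the functions $g$, whose eigenvalues are the $\lambda_i(\pi')$. The component of $X$ in the top $B$ eigendirections of this Gram operator therefore has second moment at most $C\Lambda^3N\sum_{i\le B}\lambda_i(\pi)$.

Let $X^\perp$ and $\psi^\perp$ be the remaining components. Generate $Z_i$ by drawing two independent copies $Y_i^+,Y_i^-$ and selecting one of them by a fair sign $s_i$. Put $d_i=\psi^\perp(Y_i^+)-\psi^\perp(Y_i^-)$. Then $\mathbb E[X^\perp\mid\Pi]=\mathbb E[\sum_is_id_i\mid\Pi]$. By Jensen's inequality,
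$$\mathbb E\big|\mathbb E[X^\perp\mid\Pi]\big|^2\le\mathbb E\Big[\Big\|\sum_id_i^{\otimes2}\Big\|\sum_i\mathbb E[s_i\mid\Pi,Y]^2\Big].$$
Given $Y$, the signs are independent and $\Pi$ takes at most $2^B$ values. By Pinsker's inequality, the last sum has conditional mean at most $2B$. By (F3), the right side is at most
$$CB\big(\Lambda^3N\lambda_{B+1}(\pi)+\Lambda^2\eta^2\log M\big).$$
Since $B\lambda_{B+1}\le\sum_{i\le B}\lambda_i$, the bound (5) completes the proof. ∎

### B.5. Proof of Lemma 5

Part (a) consists of the cut-and-paste and Pythagorean properties of Bar-Yossef et al. (2004), and part (c) follows their direct sum argument.

(a) Given its $l$-label, the insiders' entries of a column are independent of its other entries. Hence $P_{(a|o)}(\Pi)=f_\Pi(a)f'_\Pi(o)$ for nonnegative functions $f,f'$. The affinity $\sum_\Pi\sqrt{P_{(a|o)}P_{(a'|o')}}$ is unchanged when $a$ and $a'$ are exchanged, which gives the identity. The inequality follows from $2\sqrt{f'(o)f'(o')}\le f'(o)+f'(o')$.

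(b) Refine the conditioning to all cells and coins of the other columns, except the left coins in cells of level at most $l$. This does not change the insiders' factor $f$. For $x=(a|o)$ and $y=(a'|o)$, the affinity $\sum_\Pi\sqrt{f(a)f(a')}\,f'(o)$ is linear in $f'$, so its mean does not change either.

Both the $(l+1)$-labels and their mirror images are functions of the refined information. The claim follows from the joint convexity of the squared Hellinger distance.

(c) Given the public coins and all $l$-labels, the columns are independent. So their conditional mutual informations with $\Pi$ sum to at most $B$. The Kullback–Leibler divergence dominates the squared Hellinger distance. Hence $\mathbb E\,h_l(x,\bar x)^2\le B/n$ for a random column $x$, where $P_{\bar x}$ is the mixture of $P_y$ over columns $y$ with the same label as $x$.

The outcomes $z_i^+$ and $z_i$ share an $l$-label and have probability $w_l/(4\rho)$ each. The triangle and Cauchy–Schwarz inequalities give the first bound. The second bound follows in the same way, because $z_{i-1}$ and $0$ share an $(l-1)$-label. The zero column has probability greater than $w_l/4$, so it may be counted $\rho$ times. ∎

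### B.6. Proof of Lemma 6

Let $F(t)$ be the integral of the acceptance probability against $\mu_t^{\otimes n}$. It is a polynomial in $t\in\mathbb C^{L+1}$. Step 1 is a spectral bound of the kind used by Razborov (2003). Step 2 is Bernstein's argument for separately analytic functions (see Siciak, 1969). Step 3 uses (F5) as in Nisan and Szegedy (1994).

*Step 1. If $l\ge1$, $|t_l|\le t_{l-1}/8$, and all other coordinates of $t$ lie in $[0,1/2]$, then $|F(t)|\le2^{B'}$.*

We may assume $t_{l-1}>0$. Write a column as $(u,v)$, where $u$ is the entry of worker $k_l$ and $v$ holds the other two entries. Write $\mu_t=\mu+t_l\mu'$, where $\mu$ is the probability measure obtained by setting $t_l=0$. For complex functions $\varphi(u)$ and $\psi(v)$, put
$$\mathcal D=\int|\varphi(u)-\psi(v)|^2d\mu,\qquad y=\varphi(\tau_l)-\varphi(0).$$

The columns $x^{00}_{l-1,i}$ and $x^{01}_{l-1,i}$ have the same $v$. Their values of $u$ are $(i-1)\tau_{l-1}$ and $i\tau_{l-1}$. So they form a path of $2\rho$ edges from $u=0$ to $u=\tau_l$, each of mass at least $w_{l-1}t_{l-1}/(2\rho)$. Since $w_{l-1}=\rho^2w_l$, the Cauchy–Schwarz inequality gives $w_l|y|^2\le4\mathcal D/t_{l-1}$.

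Next write $x_{l,i}^{aa'}=(a\tau_l,v_i^{a'})$. The points $(0,v_i^1)$ and $(\tau_l,v_i^0)$ have $\mu$-mass at least $w_l/(2\rho)$. Hence
$$\Big|\int\varphi\bar\psi\,d\mu'\Big|\le|y|\frac{w_l}{2\rho}\sum_i|\psi(v_i^1)-\psi(v_i^0)|\le\frac{w_l|y|^2}2+|y|\sqrt{w_l\mathcal D}\le\frac{4\mathcal D}{t_{l-1}}.$$
Also $\operatorname{Re}\int\varphi\bar\psi\,d\mu=\frac12(\|\varphi\|^2+\|\psi\|^2-\mathcal D)$, with norms in $L^2(\mu)$. It follows that
$$\operatorname{Re}\int\varphi\bar\psi\,d\mu_t\le\tfrac12(\|\varphi\|^2+\|\psi\|^2).$$
Thus $\mu_t$ defines an operator of norm at most 1, and so does its tensor power $\mu_t^{\otimes n}$. In particular, every rectangle has $\mu_t^{\otimes n}$-measure of modulus at most 1. For fixed coins, the accepting inputs form at most $2^{B'}$ disjoint rectangles. This proves Step 1.

*Step 2. For $1\le l\le L$, we have $|F(t)|\le C^l2^{B'}$ whenever $t_0=1/2$, $t_1=\dots=t_{l-1}=0$, $|t_l|\le c^l$, and the later coordinates lie in $[0,1/2]$.*

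The case $l=1$ is Step 1. Assume the claim for $l$, and put $r=c^l$ and $a=C^l2^{B'}$. Fix the coordinates after $t_{l+1}$. Substitute $t_{l+1}=r(1+\zeta)/128$, and expand $F$ in Chebyshev polynomials of $\zeta$, with polynomial coefficients $\gamma_m(t_l)$.

By the induction hypothesis and (F4), $|\gamma_m|\le2a$ on the disc $|t_l|\le r$. For $t_l\in[r/4,r/2]$, Step 1 bounds $F$ by $a$ on $|\zeta|\le3$, which contains $\mathsf E_4$. So $|\gamma_m|\le2a\,4^{-m}$ on this segment.

The function $\log|\gamma_m|$ is subharmonic. Therefore $|\gamma_m(0)|\le2a\,4^{-\vartheta m}$, where $\vartheta>0$ is the harmonic measure at $0$ of the slit $[1/4,1/2]$ in the slit unit disc.

By (F4), at $t_l=0$ we get $|F|\le2a/(1-2^{-\vartheta})$ for $\zeta\in\mathsf E_{2^\vartheta}$. This ellipse contains a disc of fixed radius about $\zeta=-1$. The claim for $l+1$ follows, for suitable absolute constants $c$ and $C$.

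*Step 3.* Let $f(z)=F(1/2,0,\dots,0,z)$, $r=c^L$ and $a=C^L2^{B'}$. Then $|f|\le a$ for $|z|\le r$, and $0\le f\le1$ on $[0,r]$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $m=\lceil\log_2a\rceil$ is bounded by 2 on $[0,r/2]$. By (F5),
$$f'(0)\le8m^2/r\le C^LB'^2.$$

On the other hand, let $A_j(x)$ be the acceptance probability when column $j$ equals $x$ and the other columns are i.i.d. from $\mu_{(1/2,0,\dots,0)}$. Then
$$f'(0)=\frac{w_L}{2\rho}\sum_{j,i}\big\{A_j(x^{11}_{L,i})+A_j(x^{00}_{L,i})-A_j(x^{01}_{L,i})-A_j(x^{10}_{L,i})\big\}.$$
The first term in each brace is at least $0.3$. The others vanish, because no column has sum $\kappa$. So $f'(0)\ge0.15\,nw_L$, where $w_L=1/(3(L+1)\rho^2\kappa^2)$. Comparing the two bounds proves the lemma. ∎
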